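# The Exact Price of Nested Pruning under Sparsity and FLOP Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sparsity budget alone, magnitude pruning sorts the weights once, and its masks at different budgets are nested. With a FLOP budget added, as in the FALCON framework, tightening a budget can bring pruned weights back. We determine exactly how much retained magnitude is lost by forbidding this. If the distinct per-weight FLOP costs are $f^1<\dots<f^L$, the best factor that nested masks can guarantee at all pairs of budgets is

$$M=1+\sum_{j=1}^{L-1}\frac{\sqrt{f^{j+1}}-\sqrt{f^j}}{\sqrt{f^{j+1}}+\sqrt{f^j}}.$$

One sort attains this factor in expectation: rank the weights by $\bar w_i^2/(s+f_i)$, where the law of the random shift $s$ depends only on the architecture. Deterministic nested masks attain it too, but a single deterministic ranking does not. Its best factor is exactly $(1+\sqrt{f^L/f^1})/2$. For the FLOP costs of ResNet50, the two factors are $37/12$ and $56.5$. The main tool is an identity that writes the optimum of the two-budget linear program as an integral over greedy solutions.

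## 1 INTRODUCTION

A pruned network often has to run on several devices with different limits on memory and computation. It is then convenient for the masks to be *nested*, so that a smaller model uses a subset of the weights of a larger one. Nested models can share storage, and a model can be shrunk without recovering discarded weights. This idea underlies slimmable networks (Yu et al., 2019), learned global rankings (Chin et al., 2020) and recent pruning methods for language models (Cuadrado Ávila et al., 2026).

With one budget, nesting is free for magnitude pruning (MP). Sorting by magnitude is optimal for every budget on the number of nonzeros (NNZ). Sorting by squared magnitude per FLOP is optimal, up to one weight, for every FLOP budget. Meng et al. (2024) extend MP to both budgets through an integer linear program (ILP), which also serves as the projection step of their method FALCON. They solve it separately for each pair of budgets, and its solutions need not be nested. We ask how well nested masks can approximate this ILP at all budgets simultaneously.

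The closest results we know concern a single unknown budget. Disser et al. (2017) give a packing order that is 2-competitive for every knapsack capacity, a loss caused by indivisibility. Disser et al. (2021) treat more general objectives. Cardinality robustness (Hassin and Rubinstein, 2002; Matuschke et al., 2018) corresponds to fixing the FLOP budget and varying the NNZ budget. In that setting Kakimura and Makino (2013) obtain a deterministic factor $\sqrt\mu$, where the exchangeability $\mu$ is at most $\lceil f^L/f^1\rceil$. Kobayashi and Takazawa (2017) obtain a randomized factor $O(\log\mu)$ for knapsack and a lower bound $\Omega(\log\mu/\log\log\mu)$. These constructions need to know the FLOP budget. We let both budgets vary and find the optimal constants for every list of costs.

**Contributions.**

- We prove an integral identity for the relaxed ILP. From it we derive a random ranking and a deterministic nested family, each losing a factor $M\le\min\{L,\,1+\frac14\ln(f^L/f^1)\}$. We also obtain nested masks that lose no magnitude when both budgets are enlarged by the factor $M$.
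- We prove that $M$ is optimal in all three statements, for every list of FLOP costs.
- We show that the optimal factor for one deterministic ranking is $(1+\sqrt{f^L/f^1})/2$, which can be exponentially larger than $M$.
- We give bounds that are tight up to constants for arbitrary losses and for any fixed number of budgets.

The paper is theoretical. Its exact results concern the ILP objective, and we make no claim about test accuracy.

## 2 PROBLEM FORMULATION

**The two-budget problem.** Weight $i\in[p]$ has an importance $I_i>0$, for instance its squared pre-trained value $\bar w_i^2$, and a FLOP cost $f_i>0$. Write $Q_I(z)=\sum_iI_iz_i$. For real budgets $S,F>0$, the problem of Meng et al. (2024) is

$$Q^*(S,F)=\max_{z\in\{0,1\}^p}Q_I(z)\quad\text{s.t.}\quad\sum_iz_i\le S,\qquad\sum_if_iz_i\le F.\tag{ILP}$$

Let $V(S,F)\ge Q^*(S,F)$ be the value of its relaxation to $z\in[0,1]^p$.

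**FLOP groups.** Weights in one layer usually have equal cost. Let $f^1<\dots<f^L$ be the possible costs, and let $C_j$ be the set of weights of cost $f^j$. Put

$$R=f^L/f^1,\qquad c_j=\sqrt{f^j},\qquad L_f=\sum_jf^j,\qquad\Delta=\sum_j\max_{i\in C_j}I_i.$$

Thus $\Delta$ is the importance of one weight per group, with empty groups contributing zero.

**Nested families and rankings.** A *family* assigns a mask $z(S,F)\in[0,1]^p$ to each pair of budgets. It is *feasible* if each mask meets its budgets. It is *nested* if every coordinate is nondecreasing in both $S$ and $F$. A *ranking* is an ordering of the weights. It defines a feasible nested binary family, which keeps the longest prefix that meets both budgets.

Fix the list of costs. The *price* of a class of feasible families is the infimum of all $\beta$ such that every instance with these costs has a family in the class satisfying

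$$Q_I(z(S,F))\ge Q^*(S,F)/\beta-\Delta\qquad\text{for all }S,F>0.\tag{1}$$

For random families, the left side is an expectation. The term $\Delta$ separates the cost of nesting from the cost of rounding a few weights.

**A motivating example.** Take $4N$ weights of cost 1 and importance 1, and $N$ weights of cost 4 and importance 2. Let $F=4N$. At $S=4N$, the optimum keeps all the cheap weights and has value $4N$. At $S=N$, it keeps all the expensive weights and has value $2N$. The two optimal masks are disjoint.

Now take a nested pair whose larger mask has $h$ expensive weights. Its two values are at most $4N-2h$ and $N+h$. As fractions of the optima they sum to at most $3/2$, so one of them is at most $3/4$. For these costs $M=4/3$, so the example is a worst case.

## 3 NESTED MAGNITUDE PRUNING UNDER NNZ AND FLOP BUDGETS

### 3.1 An Integral Formula for the Relaxed Problem

For $s>0$, let $\pi_s$ rank the weights by decreasing $I_i/(s+f_i)$, with ties broken by index. This is the greedy order for a surrogate constraint (Glover, 1968) in which one nonzero counts as $s$ FLOPs. Let $z^s(S,F)$ be the longest *fractional* prefix of $\pi_s$ that meets both budgets, so that its last weight may be taken in part.

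The best shift depends on the budgets. However, the optimum can be recovered by averaging over shifts in a way that does not. Define the probability densities

$$k_i(s)=\frac{f_i}{(s+f_i)^2},\qquad s>0.$$

**Theorem 3.1.** *For every instance and all $S,F>0$,*

$$V(S,F)=\sum_{i=1}^pI_i\int_0^\infty z_i^s(S,F)\,k_i(s)\,ds.\tag{2}$$

The proof divides each $I_i$ between the two constraints in the proportion $s:f_i$, a form of Lagrangean decomposition (Guignard and Kim, 1987). With this division, the same ranking $\pi_s$ solves both one-budget problems. Differentiating their values in $s$ produces (2).

### 3.2 A Randomly Shifted Ranking

In (2), each group has its own distribution of shifts. To use one shift for all groups, we normalize the upper envelope

$$\kappa(s)=\max_{j\in[L]}\frac{f^j}{(s+f^j)^2},$$

as in Shtarkov's (1987) construction of universal codes. Set

$$t_0=t_L=1,\qquad t_j=\frac{c_{j+1}-c_j}{c_{j+1}+c_j}\quad(1\le j<L),\qquad\omega_j=\frac{t_{j-1}+t_j}{2}.$$

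Then $M=\sum_j\omega_j$. Appendix A.2 shows that $\int\kappa=M$ and that the following algorithm samples $s$ with density $\kappa/M$.

**Algorithm 1: Randomly shifted magnitude pruning**

1. Draw $j\in[L]$ with probability $\omega_j/M$.
2. Draw $u$ uniformly from $\big(\frac{1-t_{j-1}}2,\frac{1+t_j}2\big)$, and set $s=f^ju/(1-u)$.
3. Sort the weights by decreasing $I_i/(s+f_i)$.
4. For any budgets $(S,F)$, keep the longest prefix that meets both.

### 3.3 Theoretical Results

**Theorem 3.2.** *For every instance, the following guarantees hold at all budgets.*

1. *The mask of Algorithm 1 is always feasible, and its expected value is at least $V(S,F)/M-\max_iI_i$.*
2. *There is a deterministic feasible nested binary family with value at least $V(S,F)/M-\Delta$. For any $K\ge1$, such a family with value at least $(1/M-1/K)V(S,F)-\Delta$ can be built from $K$ of the rankings $\pi_s$.*
3. *There is a deterministic nested binary family with value at least $V(S,F)$ that uses at most $MS+L$ nonzeros and $MF+L_f$ FLOPs.*

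The lower bound gives each weight the square root of its cost as its importance. Square roots also appear in the tight examples for cardinality robustness (Hassin and Rubinstein, 2002). Our argument averages over budget scales and uses nesting in both budget directions.

**Theorem 3.3.** *Let each group $C_j$ consist of $N\ge2$ weights of importance $c_j$. Let $z:(0,\infty)^2\to[0,\infty)^p$ be nondecreasing, and suppose it meets both budgets whenever $S\ge\sqrt N$ and $F\ge f^1\sqrt N$. Then there are $k\in[L]$ and $S\in[\sqrt N,N]$ such that*

$$Q_I\big(z(S,f^kS)\big)\le\Big(1+\frac{\ln R}{\ln N}\Big)\frac{c_kS}{M},\qquad\text{whereas}\qquad Q^*(S,f^kS)\ge c_k(S-1).$$

**Corollary 3.4.** *For every list of costs, random rankings, deterministic nested families and random nested families all have price exactly $M$. The factor $M$ in Theorem 3.2(3) is also optimal, even if the masks need only attain $Q^*$.*

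Since $t_j=\tanh\big(\frac14\ln(f^{j+1}/f^j)\big)$, we have $M\le\min\{L,1+\frac14\ln R\}$. The second bound is approached as the costs fill the interval $[f^1,f^L]$. The number $M$ is also a known geometric invariant. It is the *magnitude* of the metric space $\{\ln c_j\}_{j=1}^L\subset\mathbb R$, and the $\omega_j$ form its weighting (Leinster and Willerton, 2013). Our proofs do not rely on that theory.

## 4 PRUNING WITH ONE DETERMINISTIC RANKING

FLOP-aware heuristics often give each weight a single score (e.g., Singh and Alistarh, 2020). The next theorem identifies the limit of every deterministic score that is fixed before the budgets are known. The score may depend on the whole instance.

**Theorem 4.1.** *For every list of costs, the price of deterministic rankings is exactly $(1+\sqrt R)/2$. In particular, every instance has a ranking whose value at all budgets is at least*

$$\frac{2V(S,F)}{1+\sqrt R}-\Delta.$$

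The optimal ranking interleaves the NNZ-greedy and FLOP-greedy orders, at rates that equalize its excess use of the two resources. It is weaker than a general nested family because any two of its masks must be comparable. Nesting imposes no such relation between a device with little memory and one with little computation.

## 5 OTHER LOSSES AND MORE BUDGETS

The full FALCON problem minimizes a quadratic loss and refits the surviving weights. For any loss $Q$, define $\ell(Z)=\inf\{Q(w):\operatorname{supp}(w)\subseteq Z\}$. A two-dimensional version of the usual doubling argument (see Lin et al., 2010) gives the following.

**Proposition 5.1.** *For every loss there are nested supports $Z(S,F)$ such that $\ell(Z(S,F))\le\ell(Z')$ for every $Z'$ feasible at $(S,F)$. They exceed each budget by a factor of at most $4(\log_2R+3)$.*

The order $\log R$ is necessary in the worst case. Indeed, the loss $\|w-\bar w\|^2$ gives back (ILP), where the required factor is $M$.

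Next suppose there are $m\ge2$ budgets, and group $j$ has a cost vector $a^j\in(0,\infty)^m$ with $a^j_1=1$. Call $(\lfloor\log_2a^j_l\rfloor)_{l\le m}$ its *cell*, and let $\Gamma$ be the number of distinct cells. Define prices as in (1).

**Proposition 5.2.** *The prices of random rankings and of random nested families both lie in $[\gamma_m\Gamma,\,2\Gamma]$, where $\gamma_m>0$ depends only on $m$.*

Hence, for fixed $m$ and costs in $[1,R]$, the worst-case price is $\Theta((1+\log R)^{m-1})$.

## 6 THE CONSTANTS FOR STANDARD NETWORKS

Table 1 evaluates our formulas for the architectures studied by Meng et al. (2024). A convolutional weight costs the area of its output map, and a classifier weight costs 1.

**Table 1.** Exact prices for standard lists of costs.

| Network | Values of $c_j$ | Nested masks or random ranking | Deterministic ranking |
|---|---|---|---|
| ResNet20 | 1, 8, 16, 32 | $22/9\approx2.44$ | 16.5 |
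| ResNet20, convolutions only | 8, 16, 32 | $5/3\approx1.67$ | 2.5 |
| ResNet50, MobileNetV1 | 1, 7, 14, 28, 56, 112 | $37/12\approx3.08$ | 56.5 |
| The same, convolutions only | 7, 14, 28, 56, 112 | $7/3\approx2.33$ | 8.5 |

The upper bounds hold for all importances and layer sizes. The matching lower bounds use worst-case importances and let the layer sizes grow, so a particular trained network may lose much less.

## 7 Conclusions and Discussion

A second budget gives nesting a cost that does not vanish as networks grow. For magnitude pruning this cost is $M$, a function of the per-weight FLOP costs alone, and one randomly shifted sort attains it.

We have not determined the exact constants in Section 5. One could also measure the *removed* magnitude while keeping the budgets unchanged. The coordinatewise minimum of the two optimal one-budget fractional masks is nested and feasible. It removes at most the sum of what those masks remove, and hence at most twice the optimum. This bound is vacuous once the optimum removes half of the total magnitude, and we do not know the best constant for that measure.

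## References

- T.-W. Chin, R. Ding, C. Zhang and D. Marculescu. Towards efficient model compression via learned global ranking. *CVPR*, 2020.
- N. M. Cuadrado Ávila, I. Gollini Navarrete, M. Takáč and S. Horváth. Building a nested LADDER for LLM unstructured post-training pruning. arXiv:2610.28773, 2026.
- Y. Disser, M. Klimm, A. Lutz and D. Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. arXiv:2106.14454, 2021.
- Y. Disser, M. Klimm, N. Megow and S. Stiller. Packing a knapsack of unknown capacity. *SIAM J. Discrete Math.*, 2017.
- F. Glover. Surrogate constraints. *Operations Research*, 1968.
- M. Guignard and S. Kim. Lagrangean decomposition: a model yielding stronger Lagrangean bounds. *Math. Programming*, 1987.
- R. Hassin and S. Rubinstein. Robust matchings. *SIAM J. Discrete Math.*, 2002.
- N. Kakimura and K. Makino. Robust independence systems. *SIAM J. Discrete Math.*, 2013.
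- Y. Kobayashi and K. Takazawa. Randomized strategies for cardinality robustness in the knapsack problem. *Theoret. Comput. Sci.*, 2017.
- T. Leinster and S. Willerton. On the asymptotic magnitude of subsets of Euclidean space. *Geom. Dedicata*, 2013.
- G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.
- J. Matuschke, M. Skutella and J. A. Soto. Robust randomized matchings. *Math. Oper. Res.*, 2018.
- X. Meng, W. Chen, R. Benbaki and R. Mazumder. FALCON: FLOP-aware combinatorial optimization for neural network pruning. *AISTATS*, 2024.
- Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- S. P. Singh and D. Alistarh. WoodFisher: efficient second-order approximation for neural network compression. *NeurIPS*, 2020.
- J. Yu, L. Yang, N. Xu, J. Yang and T. Huang. Slimmable neural networks. *ICLR*, 2019.

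## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.1

Fix $(S,F)$. Let $x^s$ be the longest fractional prefix of $\pi_s$ that meets the NNZ budget. Let $y^s$ be the longest that meets the FLOP budget. Then $z^s$ is the shorter of the two.

**Lemma A.1.** *As $s$ increases, $f^\top x^s$ and $Q_I(x^s)$ are nondecreasing, and $Q_I(y^s)$ is nonincreasing.*

*Proof.* Weights of equal cost never change order. If $f_i>f_h$, then the score of $i$ divided by the score of $h$ is strictly increasing in $s$. So this pair changes order at most once, with $i$ moving ahead. If it does, then at some $r>0$,

$$\frac{I_i}{I_h}=\frac{r+f_i}{r+f_h}\in\Big(1,\frac{f_i}{f_h}\Big).$$

Hence $I_i>I_h$ and $I_i/f_i<I_h/f_h$.

For $s<s'$, transform $\pi_s$ into $\pi_{s'}$ by swapping adjacent pairs on which the two orders disagree. Each swap moves forward a weight with larger cost, larger importance and smaller importance per FLOP. It therefore cannot lower the cost or value of a prefix of fixed length. Nor can it raise the value of a prefix of fixed FLOP cost. ∎

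Let $u_i(s)=s/(s+f_i)$, extended continuously to $[0,\infty]$, so that $u_i'=k_i$. With maxima over $z\in[0,1]^p$, define

$$\Phi(s)=\max_{\sum_iz_i\le S}\sum_iu_i(s)I_iz_i,\qquad\Psi(s)=\max_{f^\top z\le F}\sum_i(1-u_i(s))I_iz_i.$$

Each is a maximum over finitely many vertices, so both are continuous on $[0,\infty]$. Also $\Phi(0)=\Psi(\infty)=0$.

Both problems are fractional knapsacks. For $0<s<\infty$, their value-to-cost ratios are $sI_i/(s+f_i)$ and $I_i/(s+f_i)$. So $x^s$ and $y^s$ are optimal for them, respectively. The ranking $\pi_s$ changes at only finitely many shifts. Away from these,

$$\Phi'(s)=\sum_iI_ix_i^sk_i(s),\qquad-\Psi'(s)=\sum_iI_iy_i^sk_i(s).\tag{3}$$

Let $J$ denote the right side of (2).

**The inequality $J\ge V$.** By Lemma A.1, there is $s^*\in[0,\infty]$ such that $f^\top x^s\le F$ for $s<s^*$ and $f^\top x^s>F$ for $s>s^*$. Thus $z^s=x^s$ below $s^*$ and $z^s=y^s$ above it. Integrating (3) gives

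$$J=\Phi(s^*)+\Psi(s^*).$$

An optimal solution of the relaxed ILP is feasible for both one-budget problems, and its two objective values sum to $V$. Hence $J\ge V$.

**The inequality $J\le V$.** Since $z^s\le x^s$ and $z^s\le y^s$ for all $s$, (3) gives $J\le\Phi(r)+\Psi(r)$ for every $r\in[0,\infty]$. By LP duality, there are $\lambda_1,\lambda_2\ge0$ with

$$V=\lambda_1S+\lambda_2F+\sum_id_i,\qquad d_i=(I_i-\lambda_1-\lambda_2f_i)_+.$$

If both multipliers vanish, then $V=\sum_iI_i\ge J$. Otherwise take $r=\lambda_1/\lambda_2\in[0,\infty]$, so that $u_i(r)=\lambda_1/(\lambda_1+\lambda_2f_i)$. Weak duality gives

$$\Phi(r)\le\lambda_1S+\sum_i\big(u_i(r)I_i-\lambda_1\big)_+=\lambda_1S+\sum_iu_i(r)d_i,$$

$$\Psi(r)\le\lambda_2F+\sum_i\big((1-u_i(r))I_i-\lambda_2f_i\big)_+=\lambda_2F+\sum_i(1-u_i(r))d_i.$$

Adding these yields $J\le V$. ∎

### A.2 Proof of Theorem 3.2

We first compute $\int\kappa$. The inequality $f^j/(s+f^j)^2\ge f^{j+1}/(s+f^{j+1})^2$ is equivalent to $s\le c_jc_{j+1}$. These thresholds increase with $j$. So group $j$ attains the maximum in $\kappa$ between $c_{j-1}c_j$ and $c_jc_{j+1}$, where $c_0=0$ and $c_{L+1}=\infty$.

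On this interval, the substitution $u=s/(s+f^j)$ gives $du=\kappa(s)\,ds$. The variable $u$ runs from $(1-t_{j-1})/2$ to $(1+t_j)/2$, an interval of length $\omega_j$. Hence $\int\kappa=M$, and Algorithm 1 samples from $\kappa/M$.

**Part 1.** Since $k_i\le\kappa$, Theorem 3.1 gives

$$\mathbb E\,Q_I(z^s)=\frac1M\int_0^\infty\kappa(s)\sum_iI_iz_i^s\,ds\ge\frac VM.\tag{4}$$

The algorithm's mask is $z^s$ with at most one fractional weight removed.

**Rounding.** Given a nested family $z$, let $n_j=\sum_{i\in C_j}z_i$. Order each group once by decreasing importance.

- *Rounding down* keeps the first $\lfloor n_j\rfloor$ weights of each group. It increases neither cost and loses at most $\Delta$ in value.
- *Rounding up* keeps the first $\lceil n_j\rceil$. It loses no value and adds at most $L$ nonzeros and $L_f$ FLOPs.

Both preserve nesting, because each $n_j$ is nondecreasing in the budgets.

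**Part 2.** The family $\mathbb E z^s$ is feasible and nested. Rounding it down and applying (4) proves the first claim.

For the second, let $s_1,\dots,s_K$ be the quantiles of $\kappa/M$ at levels $(q-\frac12)/K$, for $q\in[K]$. Fix the budgets and put $W(s)=Q_I(z^s)\in[0,V]$. By Lemma A.1, $W$ is nondecreasing on the initial interval where $f^\top x^s\le F$, and nonincreasing on its complement. So each set $\{s:W(s)>h\}$ is an interval.

An interval of probability $P$ contains at least $KP-1$ of the quantiles. Integrating over $h\in[0,V]$ gives

$$\frac1K\sum_qW(s_q)\ge\mathbb EW(s)-\frac VK.$$

It remains to round down the feasible nested family $\frac1K\sum_qz^{s_q}$.

**Part 3.** Define $\hat z_i(S,F)=\int_0^\infty z_i^s(S,F)k_i(s)\,ds\in[0,1]$. This family is nested, and $Q_I(\hat z)=V$ by Theorem 3.1. Since $k_i\le\kappa$ and each $z^s$ is feasible,

$$\sum_i\hat z_i\le S\int\kappa=MS,\qquad\sum_if_i\hat z_i\le F\int\kappa=MF.$$

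Rounding up completes the proof. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.2.** *For every $j\in[L]$,*

$$\frac{t_j}2+\sum_{k>j}\omega_k\frac{c_j}{c_k}=\frac12,\qquad\frac{t_{j-1}}2+\sum_{k<j}\omega_k\frac{c_k}{c_j}=\frac12.$$

*Proof.* The first identity holds for $j=L$. If it holds for $j+1$, then

$$\sum_{k>j}\omega_k\frac{c_j}{c_k}=\frac{c_j}{c_{j+1}}\Big(\frac{t_j}2+\frac12\Big)=\frac{c_j}{c_j+c_{j+1}}=\frac{1-t_j}2,$$

so it holds for $j$. The second identity is the first applied to the list $1/c_L<\dots<1/c_1$. ∎

Let $n_j(S,F)=\sum_{i\in C_j}z_i(S,F)$. Define the share of each resource given to group $j$ when the other resource is plentiful:

$$a_j(S)=\frac{n_j(S,f^LS)}{S},\qquad b_j(F)=\frac{f^jn_j(F/f^1,F)}{F}.$$

Feasibility gives $\sum_ja_j(S)\le1$ for $S\ge\sqrt N$, and $\sum_jb_j(F)\le1$ for $F\ge f^1\sqrt N$.

Set $g_{jk}(S)=c_jn_j(S,f^kS)/(c_kS)$, so that

$$\sum_jg_{jk}(S)=\frac{Q_I(z(S,f^kS))}{c_kS}.$$

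The pair $(S,f^kS)$ is dominated by both $(S,f^LS)$ and $(f^kS/f^1,f^kS)$. Monotonicity therefore gives

$$g_{jk}(S)\le\frac{c_j}{c_k}a_j(S),\qquad g_{jk}(S)\le\frac{c_k}{c_j}b_j(f^kS).\tag{5}$$

Let $T=\frac12\ln N$, and draw $S$ from $[\sqrt N,N]$ with density $1/(TS)$. All functions above are measurable, since $n_j$ is monotone along rays. Put

$$\bar a_j=\mathbb E\,a_j(S),\qquad\bar b_j=\frac1T\int_{f^1\sqrt N}^{f^LN}b_j(F)\,\frac{dF}F.$$

Then $\mathbb E\,b_j(f^kS)\le\bar b_j$ for every $k$. Moreover, $\sum_j\bar a_j\le1$ and $\sum_j\bar b_j\le1+(\ln R)/T$.

Apply the first bound in (5) when $k>j$ and the second when $k<j$. When $k=j$, write $\omega_j=t_j/2+t_{j-1}/2$, and apply the first bound to the first part and the second bound to the second. By Lemma A.2,

$$\begin{aligned}\sum_k\omega_k\,\mathbb E\sum_jg_{jk}(S)&\le\sum_j\bar a_j\Big(\frac{t_j}2+\sum_{k>j}\omega_k\frac{c_j}{c_k}\Big)+\sum_j\bar b_j\Big(\frac{t_{j-1}}2+\sum_{k<j}\omega_k\frac{c_k}{c_j}\Big)\\&=\frac12\sum_j(\bar a_j+\bar b_j)\le1+\frac{\ln R}{\ln N}.\end{aligned}$$

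Since $\sum_k\omega_k=M$, some pair $(k,S)$ satisfies the claimed upper bound. Keeping $\lfloor S\rfloor$ weights of $C_k$ is feasible at $(S,f^kS)$, which gives the bound on $Q^*$. ∎

### A.4 Proof of Corollary 3.4

Theorem 3.2 gives the upper bounds. For the lower bounds, the mean of a random feasible nested family is feasible and nested, so Theorem 3.3 applies to it. In that instance, $\Delta=\sum_jc_j$ is fixed while $S\ge\sqrt N$. Letting $N\to\infty$ in (1) forces $\beta\ge M$.

Finally, suppose nested masks attain $Q^*$ using at most $\beta S+L$ nonzeros and $\beta F+L_f$ FLOPs. Divide them by $\beta+\max\{L,L_f/f^1\}/\sqrt N$. The result satisfies the hypotheses of Theorem 3.3, and $N\to\infty$ again gives $\beta\ge M$. ∎

## Appendix B: Proofs for Sections 4 and 5

### B.1 Proof of Theorem 4.1

Write $\beta=(1+\sqrt R)/2$.

**Upper bound.** For $0\le v\le\sum_iI_i$, let $\sigma(v)$ be the least NNZ cost of a fractional mask of value $v$. Let $\varphi(v)$ be the least FLOP cost of such a mask. These minima are attained by filling weights in decreasing order of $I_i$ and of $I_i/f_i$, respectively. Both functions are convex and piecewise linear, and both vanish at 0.

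We grow a fractional mask $z(v)$ continuously from zero, keeping $Q_I(z(v))=v$. Call a weight *complete* once its coordinate reaches 1. Among the incomplete weights, let $i$ maximize $I_i$ and let $h$ maximize $I_h/f_h$, with ties broken by index.

All weights more important than $i$ are complete, so their total importance is at most $v$. The greedy solution defining $\sigma$ has therefore exhausted them by value $v$. The same reasoning applies to $h$ and $\varphi$. For right derivatives, this gives

$$1/I_i\le\sigma'(v),\qquad f_h/I_h\le\varphi'(v).\tag{6}$$

Put $A=(f_i/I_i)/(f_h/I_h)\ge1$ and $B=I_i/I_h\ge1$. Then $AB=f_i/f_h\le R$. Take a fraction $\theta$ of each increment of value from $i$, and the rest from $h$. The NNZ and FLOP costs then grow at the rates

$$\frac{\theta+(1-\theta)B}{I_i}\qquad\text{and}\qquad(\theta A+1-\theta)\frac{f_h}{I_h}.$$

If $A=B=1$, take $\theta=1$, so that both factors involving $\theta$ equal 1. Otherwise take $\theta=(B-1)/(A+B-2)$. Both factors then equal

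$$\frac{AB-1}{A+B-2}\le\frac{AB-1}{2\sqrt{AB}-2}=\frac{1+\sqrt{AB}}2\le\beta.$$

The choice of $(i,h,\theta)$ changes only when a weight completes, so the process has at most $p$ phases. Integrating with (6) yields

$$\sum_iz_i(v)\le\beta\sigma(v),\qquad f^\top z(v)\le\beta\varphi(v).$$

Rank the weights by completion time. Given budgets, let $V=V(S,F)$ and $v=V/\beta$. By convexity, $\beta\sigma(v)\le\sigma(V)\le S$, and likewise $\beta\varphi(v)\le F$. So the complete weights of $z(v)$ form a feasible prefix.

Within a group, both selection rules follow the same order. Hence each group has at most one partly filled weight, and the prefix has value at least $V/\beta-\Delta$.

**Lower bound.** Give each group $C_j$ exactly $N$ weights, each of importance $(c_1c_L+f^j)/(c_1+c_L)$. This equals $c_1$ for $j=1$ and $c_L$ for $j=L$. Fix any ranking, and take its prefix of length $S=\lfloor N/R\rfloor$. Its FLOP cost $F$ is at most $f^1N$, and its value is

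$$W=\frac{c_1c_LS+F}{c_1+c_L}.$$

The ranking returns exactly this prefix at both $(S,f^LS)$ and $(F/f^1,F)$. Using only $C_L$ in the first case and only $C_1$ in the second, we get

$$Q^*(S,f^LS)+Q^*(F/f^1,F)\ge c_LS+\frac F{c_1}-c_1=2\beta W-c_1.$$

So one of the two optima is at least $\beta W-c_1/2$. As $N\to\infty$, we have $W\to\infty$ while $\Delta$ stays fixed. The price is therefore at least $\beta$. ∎

### B.2 Proof of Proposition 5.1

Let $G=\{(2^a,2^b):a,b\in\mathbb Z,\ f^1/2\le2^{b-a}\le2f^L\}$. At each point of $G$, fix a feasible support that minimizes $\ell$. Let $Z(S,F)$ be the union of these supports over the points of $G$ dominated by $(2S,2F)$. These unions are nested.

Replacing $(S,F)$ by $(\min\{S,F/f^1\},\min\{F,f^LS\})$ leaves the feasible supports unchanged, and it puts the ratio of the budgets in $[f^1,f^L]$. Rounding both entries up to powers of two then gives a point of $G$ dominated by $(2S,2F)$. Its optimal support is contained in $Z(S,F)$. Since $\ell$ is nonincreasing under inclusion, the loss guarantee follows.

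Each row and each column of $G$ has at most $\log_2R+3$ points. Also $\sum_{2^a\le2S}2^a\le4S$, and likewise for $F$. This proves both cost bounds. ∎

### B.3 Proof of Proposition 5.2

**Upper bound.** Choose one of the $\Gamma$ cells uniformly at random, and rank its weights first, by decreasing importance. Suppose an optimal mask keeps $n$ weights of this cell. Costs within a cell differ by less than a factor of 2 in every coordinate, so the first $\lfloor n/2\rfloor$ weights are feasible. Their value is at least half the cell's contribution to the optimum, minus $\Delta$. Averaging over cells gives $Q^*/(2\Gamma)-\Delta$.

**Lower bound.** Use one group from each cell. Give group $j$ exactly $N$ weights of importance $v_j=(\prod_la_l^j)^{1/m}$. Consider the mean of a random feasible nested family, with group totals $n_j(\cdot)$.

Fix $\bar B\ge N\max_{j,l}a_l^j$. Let $\alpha_{jl}(B)=a_l^jn_j(b)/B$, where $b_l=B$ and all other budgets in $b$ equal $\bar B$. Then $\sum_j\alpha_{jl}(B)\le1$.

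Draw $S$ as in Appendix A.3. At the budget vector $Sa^k$, the optimum is at least $v_k(S-1)$. For a pair $j,k$, let $x_l=\log_2(a_l^k/a_l^j)$, and let $\bar x$ be the mean of these $m$ numbers. Nesting gives, for every $l$,

$$\frac{v_jn_j(Sa^k)}{v_kS}\le2^{x_l-\bar x}\,\alpha_{jl}(Sa_l^k).$$

Choose $l$ to minimize $x_l$. Since $x_1=0$, we have $\bar x-x_l\ge(\max x-\min x)/m\ge\|x\|_\infty/m$. The groups lie in distinct cells. So for fixed $j$, the coefficients $2^{x_l-\bar x}$ sum over $k$ to at most

$$D_m=\sum_{\nu\in\mathbb Z^{m-1}}2^{-(\|\nu\|_\infty-1)/m}<\infty.$$

Let $\bar\alpha_{jl}=\frac1T\int\alpha_{jl}(B)\,\frac{dB}B$, with the integral running from $\sqrt N\min_ka_l^k$ to $N\max_ka_l^k$. Then $\mathbb E\,\alpha_{jl}(Sa_l^k)\le\bar\alpha_{jl}$ for all $k$, and $\sum_j\bar\alpha_{jl}\le1+o(1)$ as $N\to\infty$. Therefore

$$\sum_k\mathbb E\,\frac{Q_I(z(Sa^k))}{v_kS}\le D_m\sum_{j,l}\bar\alpha_{jl}\le mD_m(1+o(1)).$$

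The sum on the left has $\Gamma$ terms. So at some budget vector with $S\ge\sqrt N$, the family attains at most a fraction $(1+o(1))\,mD_m/\Gamma$ of the optimum. This proves the claim with $\gamma_m=1/(mD_m)$. ∎
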